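\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Short Proof of the Existence and Uniqueness\\ of Equitable Power Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of agents can share a workspace fairly by taking one cell each of a power diagram and tuning the weights until the cells carry equal workloads. Pavone, Arsie, Frazzoli and Bullo proved, using degree theory, that such weights exist for any distinct generators and are unique up to a common constant. We derive both statements from a one-line comparison between two power diagrams. For a finite measure on a bounded set that vanishes on hyperplanes, the weights are obtained as a coordinatewise supremum, as in Perron's method. If the set is connected and the measure has full support, they are unique, because two different solutions would split the set into two disjoint closed parts. The proof uses no objective function, compactness, differentiation or induction. For a compact convex workspace with a continuous positive density, we also give a self-contained proof that the distributed gradient law of those authors converges exponentially from any weights whose cells all have positive measure.
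\end{abstract}

\section{Introduction}
When several mobile agents serve requests arising in a common region, a natural way to divide the labor is to give each of them a territory with the same expected demand. Power diagrams suit this purpose. In a convex workspace their cells are convex, and an agent can enlarge its cell by raising a single number, its weight. Pavone, Arsie, Frazzoli and Bullo \cite{PAFB} built a distributed partitioning policy on this observation. Their central result, \cite[Theorem V.1]{PAFB}, says that equalizing weights exist for any distinct generators and are unique up to translation. They prove it by degree theory and induction on the number of agents. They then use it to show that a gradient law for the weights converges \cite[Theorems V.6 and V.9]{PAFB}.

The existence theorem has other proofs, several of them older. Aurenhammer, Hoffmann and Aronov \cite{AHA} established it and characterized the weights as the maximizers of a concave function; see \cite{KMT} for a modern account. Gei{\ss}, Klein, Penninger and Rote \cite{GKPR} gave an elementary proof that minimizes the sum of the squared workload errors over a cube. They obtain uniqueness by deforming one solution into another in stages. Uniqueness under a connected support also follows from general results on Kantorovich potentials \cite[Example 3]{SHM}. The closest work to ours is the monotone method for Monge--Amp\`ere and reflector problems \cite{Pog,OP,CKO}, in which one weight is pinned and the others are pushed as far as the target masses allow. In the forms known to us, it reaches the extremal weights by compactness or by an iteration, and relies on the joint continuity of the masses.

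This paper makes two contributions. The first is a proof of existence and uniqueness in which both halves follow from one inequality, Lemma~\ref{lem:comp}. Existence needs a bounded workspace and a measure that vanishes on hyperplanes. Uniqueness needs, in addition, a connected workspace, full support and positive target shares. Unlike the variational proofs, ours has no function that must be shown to attain an extremum and then be differentiated or estimated. Unlike the monotone proofs, it needs neither compactness nor joint continuity: its only limits are a supremum of real numbers and the continuity of a one-variable distribution function. The uniqueness argument involves no duality, adjacency graph or path.

We claim this economy, and neither the theorem nor the underlying principles. Taking the supremum of all subsolutions is Perron's idea \cite{Per}, and the saving over the monotone existence proofs is smaller than the saving over the others. Looking at the indices where the difference of two solutions is largest is the usual maximum principle, and it appears in both \cite{PAFB} and \cite{GKPR}.

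The second contribution is a direct convergence proof for the gradient law of \cite{PAFB}, on a compact convex workspace with a continuous positive density. A variance identity replaces the LaSalle principle and yields an exponential rate. We do not treat the laws for secondary objectives in \cite[Section VI]{PAFB}.

Section~\ref{sec:back} collects three elementary facts about power cells, and Section~\ref{sec:prob} states the problem. Section~\ref{sec:main} proves existence and uniqueness and then turns to the gradient law. Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

\subsection{Notation}
Let $I_m=\{1,\dots,m\}$, with $m\ge2$; the case of one agent is trivial. We write $e_1,\dots,e_m$ for the standard basis of $\R^m$ and $\|\cdot\|$ for the Euclidean norm. Throughout, $A\subset\R^d$ is a bounded Borel set and $g_1,\dots,g_m\in\R^d$ are distinct points. Furthermore, $\lambda$ is a finite nonzero Borel measure on $A$ that \emph{vanishes on every hyperplane}, as every absolutely continuous measure does. We normalize $\lambda(A)=1$. The measure has \emph{full support} if every nonempty relatively open subset of $A$ has positive measure.

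\subsection{Power Diagrams}
For a weight vector $w\in\R^m$, the power distances, cells and workloads are
\begin{gather*}
p_i^w(x)=\|x-g_i\|^2-w_i,\qquad
V_i(w)=\{x\in A:\ p_i^w(x)\le p_j^w(x)\ \text{for all } j\in I_m\},\\
\lambda_i(w)=\lambda(V_i(w)).
\end{gather*}
Adding one constant to all the weights changes no cell. For $i\ne j$, the function $p_i^w-p_j^w$ is affine and nonconstant, so its level sets are hyperplanes. Fix $R>\max_i\sup_{x\in A}\|x-g_i\|^2$. We use the following facts.
\begin{itemize}
\item[(P1)] The cells are closed in $A$, cover $A$, and overlap only within hyperplanes. Hence the measure of a union of cells is the sum of their workloads, and $\sum_i\lambda_i(w)=1$.
\item[(P2)] If $w_j-w_i\ge R$ for some $j$, then $V_i(w)$ is empty, because $p_j^w<p_i^w$ on $A$.
\item[(P3)] The function $t\mapsto\lambda_i(w+te_i)$ is continuous. Indeed, it is the distribution function $\lambda\{h\le t\}$ of $h=\max_{j\ne i}(p_i^w-p_j^w)$, and each level set of $h$ lies in finitely many hyperplanes.
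\end{itemize}

\section{Problem Formulation}\label{sec:prob}
Agent $i$ sits at $g_i$, controls $w_i$ and serves $V_i(w)$. We are given target shares $\beta_1,\dots,\beta_m\ge0$ with $\sum_i\beta_i=1$, and we call $w$ a \emph{solution} if
\[
\lambda_i(w)=\beta_i\qquad\text{for all } i\in I_m .
\]
The diagram is \emph{equitable} when this holds with $\beta_i=1/m$. We ask whether a solution exists, whether it is unique, and whether the agents can reach it by exchanging information only across the faces of their cells.

\section{Equitable Power Diagrams and the Gradient-Descent Law}\label{sec:main}

\subsection{Existence and Uniqueness of the Weights}
An agent whose weight has gained the most loses no territory. More precisely, the following holds.

\begin{lemma}\label{lem:comp}
Let $v,w\in\R^m$, and suppose that $w-v$ is maximal at the index $i$. Then $V_i(v)\subset V_i(w)$. Moreover, $V_i(v)\cap V_j(w)=\emptyset$ for every index $j$ at which $w-v$ is not maximal.
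\end{lemma}
\begin{proof}
For $x\in V_i(v)$ and any $j$,
\[
p_j^w(x)-p_i^w(x)=\bigl[p_j^v(x)-p_i^v(x)\bigr]+\bigl[(w_i-v_i)-(w_j-v_j)\bigr].
\]
Both brackets are nonnegative, and the second is positive if $w-v$ is not maximal at $j$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A$ be bounded, let $\lambda$ vanish on hyperplanes, and let $g_1,\dots,g_m$ be distinct.
\begin{itemize}
\item[(i)] For every choice of target shares there is a solution $w$.
\item[(ii)] If $A$ is connected, $\lambda$ has full support and all $\beta_i>0$, then the solutions are exactly the vectors $w+t(1,\dots,1)$, $t\in\R$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Relabel so that $\beta_1>0$, and set
\begin{equation}\label{eq:sup}
\Sigma=\{v\in\R^m:\ v_1=0,\ \ \lambda_i(v)\le\beta_i\ \text{for all } i\ne1\},
\qquad w_i=\sup_{v\in\Sigma}v_i .
\end{equation}
By (P2), $\Sigma$ contains $(0,-R,\dots,-R)$. Every $v\in\Sigma$ has $\lambda_1(v)\ge\beta_1>0$, so $v_i<R$, again by (P2). Thus $w$ is finite, and $w_1=0$.

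Let $i\ne1$ and $t>0$, and choose $v\in\Sigma$ with $v_i>w_i-t$. Since $v_j\le w_j$ for all $j$, the vector $v-(w-te_i)$ is maximal at $i$. By Lemma~\ref{lem:comp},
\[
\lambda_i(w-te_i)\le\lambda_i(v)\le\beta_i .
\]
Letting $t\downarrow0$ and using (P3), we get $w\in\Sigma$.

On the other hand, $w+te_i\notin\Sigma$, by the definition of $w_i$. By Lemma~\ref{lem:comp}, passing from $w$ to $w+te_i$ enlarges no cell but the $i$-th. The violated constraint is therefore the $i$-th:
\[
\lambda_i(w+te_i)>\beta_i .
\]
Letting $t\downarrow0$, we get $\lambda_i(w)=\beta_i$ for every $i\ne1$, and hence also for $i=1$.

(ii) Translates of a solution are solutions. Conversely, let $v$ and $w$ be solutions, and let $J$ be the set of indices at which $w-v$ is maximal. The sets
\[
P=\bigcup_{i\in J}V_i(v),\qquad Q=\bigcup_{j\notin J}V_j(w)
\]
are closed in $A$, and they are disjoint by Lemma~\ref{lem:comp}. Their measures add up to $\sum_i\beta_i=1$, so the relatively open set $A\setminus(P\cup Q)$ is null, hence empty. Since $A$ is connected and $P\neq\emptyset$, we have $Q=\emptyset$. All $\beta_j$ are positive, so $J=I_m$, that is, $w-v$ is constant.
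\end{proof}

\begin{remark}
With $\beta_i=1/m$, Theorem~\ref{thm:main} gives \cite[Theorem V.1]{PAFB} under the conventions of that paper, where $\lambda$ has a density and its support is $A$. Part (i) also covers the arbitrary shares of \cite[Remark V.3]{PAFB}. Some such conventions are necessary. No cell can carry half of a point mass. Also, if $A=[0,3]$, $m=2$ and $\lambda$ is uniform on $[0,1]\cup[2,3]$, then every cut in $[1,2]$ is equitable.
\end{remark}

\subsection{The Objective Function and Its Gradient}
The rest of the section concerns the control law and is not needed for Theorem~\ref{thm:main}. We now assume:
\begin{itemize}
\item[(C)] $A$ is compact and convex with nonempty interior, $\lambda$ has a density $\rho$ that is continuous and positive on $A$, and all $\beta_i>0$.
\end{itemize}
If $\max_j|v_j-w_j|\le t$, Lemma~\ref{lem:comp} gives $\lambda_i(w-2te_i)\le\lambda_i(v)\le\lambda_i(w+2te_i)$. By (P3), each $\lambda_i$ is therefore continuous on $\R^m$, and
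\[
S=\{w\in\R^m:\ \lambda_i(w)>0\ \text{for all } i\}
\]
is open. For $w\in S$, every cell is convex with positive volume, so it has interior points. On $S$ define
\[
H(w)=\sum_{i}\frac{\beta_i^2}{\lambda_i(w)},\qquad q_i(w)=\frac{\beta_i^2}{\lambda_i(w)^2}.
\]
For equal shares, $H$ is a positive constant multiple of the function $H_V$ of \cite{PAFB}, so the two gradient flows differ only in the unit of time.

Let $\sigma$ be $(d-1)$-dimensional Hausdorff measure, which is counting measure if $d=1$. For $i\neq j$ and $w,u\in\R^m$, put $\Delta_{ij}(w)=V_i(w)\cap V_j(w)$ and
\[
c_{ij}(w)=\frac{1}{2\|g_i-g_j\|}\int_{\Delta_{ij}(w)}\rho\,d\sigma,
\qquad (L(w)u)_i=\sum_{j\ne i}c_{ij}(w)\,(u_i-u_j).
\]
The derivative formula below is known \cite{PAFB,KMT,GKL}. We prove it by slicing, so that nothing has to be imported.

\begin{theorem}\label{thm:grad}
Assume (C). The matrix $L(w)$ is continuous on $S$, and its kernel there consists of the constant vectors. The function $H$ is continuously differentiable on $S$, with
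\begin{equation}\label{eq:grad}
\nabla H(w)=-L(w)\,q(w),
\end{equation}
and its critical points are exactly the solutions.
\end{theorem}
\begin{proof}
\emph{Continuity.} Fix $w\in S$, and write $\Pi_{ij}=\{p_i^w=p_j^w\}$. The cells $V_i(w)$ and $V_j(w)$ have interior points on opposite sides of $\Pi_{ij}$. Hence $\Pi_{ij}$ meets the interior of $A$, and $\Pi_{ij}\cap\partial A$, being the relative boundary of the convex set $\Pi_{ij}\cap A$, is $\sigma$-null. Also $\Pi_{ik}\ne\Pi_{ij}$ for $k\ne i,j$. Otherwise $\Pi_{jk}$ would be the same hyperplane, and three cells with interior points would lie pairwise on opposite sides of it. Thus $\sigma$-almost every $x\in\Pi_{ij}$ lies neither on $\partial A$ nor on any such $\Pi_{ik}$.

As $v\to w$, the hyperplane $\{p_i^v=p_j^v\}$ equals $\Pi_{ij}+z(v)$, with a normal shift $z(v)\to0$. For $x$ as above and $v$ close enough to $w$, we have $x+z(v)\in\Delta_{ij}(v)$ if and only if $x\in\Delta_{ij}(w)$. Dominated convergence gives $c_{ij}(v)\to c_{ij}(w)$.

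\emph{Derivative.} Let $j\ne i$. The affine function $p_i^w-p_j^w$ is nonnegative on $V_j(w)$, and its gradient has norm $2\|g_i-g_j\|$. The slice of $V_j(w)$ on which it equals $s\geq0$ is exactly $\Delta_{ij}(w+se_i)$. Fubini's theorem, applied with $w+te_i$ in place of $w$, gives
\[
\lambda_j(w+te_i)=\int_t^\infty c_{ij}(w+se_i)\,ds .
\]
So $\partial\lambda_j/\partial w_i=-c_{ij}$ on $S$. Since the workloads sum to one, $\partial\lambda_i/\partial w_i=\sum_{j\ne i}c_{ij}$. These derivatives are continuous, and the chain rule yields \eqref{eq:grad}.

\emph{Kernel.} Constant vectors lie in the kernel. Let $u$ be nonconstant, and let $J$ be the set of indices at which it is maximal. Choose a ball $B$ inside a cell with index in $J$, and a translate $B+z$ inside a cell with index outside $J$. Each segment $[x,x+z]$, $x\in B$, lies in $A$ and is connected, so it meets some $\Delta_{ij}$ with $i\in J$, $j\notin J$. The orthogonal projections of these faces along $z$ thus cover the projection of $B$, and one of the faces has positive $\sigma$-measure. For that face $c_{ij}>0$, whence
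\[
u\cdot L(w)u=\sum_{k<l}c_{kl}\,(u_k-u_l)^2>0 .
\]

Consequently, $\nabla H(w)=0$ if and only if the ratios $\beta_i/\lambda_i(w)$ are all equal. Their common value is then $1$.
\end{proof}

\subsection{Convergence of the Distributed Law}
The control law of \cite{PAFB} is
\begin{equation}\label{eq:law}
\dot w_i=-\frac{\partial H}{\partial w_i}(w)=\sum_{j\ne i}c_{ij}(w)\bigl(q_i(w)-q_j(w)\bigr).
\end{equation}
It is spatially distributed, since $c_{ij}=0$ unless cells $i$ and $j$ share a face. Its right-hand side is continuous on $S$, so trajectories exist by Peano's theorem. We do not need them to be unique.

\begin{theorem}\label{thm:conv}
Assume (C). Let $w^0\in S$, and let $w^*$ be the unique solution with $\sum_iw_i^*=\sum_iw_i^0$. There is $\kappa>0$, depending on the data and on $w^0$, such that every maximal trajectory of \eqref{eq:law} from $w^0$ is defined for all $t\geq0$, stays in $S$, conserves $\sum_i w_i$, and satisfies
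\[
\|w(t)-w^*\|\le\frac{2}{\kappa}\sqrt{H(w^0)-1}\;e^{-\kappa^2t/2}.
\]
\end{theorem}
\begin{proof}
Along a trajectory, $H$ does not increase, and $\sum_iw_i$ is constant because $c_{ij}=c_{ji}$. The trajectory therefore stays in
\[
K=\Bigl\{w\in S:\ \sum_iw_i=\sum_iw_i^0,\ \ H(w)\le H(w^0)\Bigr\}.
\]
This set is bounded by (P2). It is closed because the $\lambda_i$ are continuous and $\lambda_i\ge\beta_i^2/H(w^0)$ on $K$. So $K$ is a compact subset of $S$, and the trajectory is defined for all $t\geq0$. By Theorem~\ref{thm:grad} and compactness,
\[
\kappa=\min\bigl\{\|L(w)u\|:\ w\in K,\ \min_iu_i=0,\ \max_iu_i=1\bigr\}>0 .
\]

Put $r_i=\beta_i/\lambda_i$, so that $q_i=r_i^2$. With respect to the probabilities $\lambda_i$, the numbers $r_i$ have mean $1$ and variance $E=H-1$. In particular $\min r\le1\le\max r$, and
\begin{equation}\label{eq:var}
E=\sum_i\lambda_i(r_i-1)^2\le(\max r-\min r)^2\le(\max q-\min q)^2\le\kappa^{-2}\|\nabla H\|^2
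\end{equation}
on $K$, where the last step uses \eqref{eq:grad} and the definition of $\kappa$. Hence $\dot E=-\|\nabla H\|^2\le-\kappa^2E$, and $E(t)\le E(0)e^{-\kappa^2t}$.

While $E>0$, \eqref{eq:var} also gives
\[
-\frac{d}{dt}\sqrt E=\frac{\|\nabla H\|^2}{2\sqrt E}\ge\frac\kappa2\,\|\dot w\| .
\]
If $E$ reaches $0$, it stays there and $\dot w=0$ from then on. In either case $\int_t^\infty\|\dot w\|\le(2/\kappa)\sqrt{E(t)}$. So $w(t)$ converges, at the stated rate, to a point of $K$ at which $E=0$. At that point all $r_i=1$, so it is a solution. By Theorem~\ref{thm:main}(ii), it is $w^*$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:var} is of the Polyak--{\L}ojasiewicz type, and the passage from it to a rate and to a bound on the length of the trajectory is standard \cite{Pol}. Theorem~\ref{thm:main} serves only to identify the limit.
\end{remark}

\begin{remark}
The density is taken to be positive in \cite{PAFB}, and its continuity is left implicit there. Neither assumption can simply be dropped. For two agents on an interval, $\lambda_1$ is the distribution function of $\lambda$ evaluated at an affine function of $w_1-w_2$. Away from the equitable cut, an interior jump of $\rho$ makes $H$ nondifferentiable, and an interior zero of $\rho$ creates a critical point that is not equitable.
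\end{remark}

\section{Conclusion}\label{sec:concl}
The existence and uniqueness of equitable power diagrams rest on one property: the agent whose weight gains the most loses no territory. For a measure on a bounded set that vanishes on hyperplanes, this property makes the supremum \eqref{eq:sup} a solution. For a connected workspace with full support, it also excludes any other equitable weights, apart from translates. Convexity and a continuous positive density enter only in the analysis of the gradient law. Our rate $\kappa$ comes from compactness, and it would be useful to bound it explicitly in terms of the number of agents.

\end{document}
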